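# Hidden Objectives of Amply Parameterized Polyhedral Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an amply parameterized variational inequality over a polyhedral convex set, with a single-valued Lipschitzian localization, it is determined when that localization also gives the minimizers over the same set of a $\mathcal C^2$ function strongly convex in the decision variable. At each parameter value, the kinks of the solution mapping define a group generated by reflections. Such an objective exists locally if and only if these groups preserve a continuously varying inner product, and every such inner product occurs as a Hessian. Under a generic coupling condition, the criterion becomes boundedness of the groups. Objectives of class $\mathcal C^{1,1}$ always exist. For $\mathcal C^\infty$ complementarity problems at a fully degenerate solution, the existence of a $\mathcal C^\infty$ objective is characterized through the critical regions. A quadratic example in four variables has an objective of class $\mathcal C^2$ but none of class $\mathcal C^3$.

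**Keywords.** Variational inequalities, ample parameterization, semi-derivatives, inverse optimization, reflection groups, Whitney extension.

## 1. Introduction

The subject of this paper is an inverse question about the parameterized variational inequality

$$f(w,x)+N_C(x)\ni 0, \tag{1.1}$$

in which $f:\mathbb R^d\times\mathbb R^n\to\mathbb R^n$ is $\mathcal C^1$ and $N_C$ is the normal cone mapping of a polyhedral convex set $C\subset\mathbb R^n$. Two assumptions are in force throughout, at a pair $(w_*,x_*)$ satisfying (1.1):

**(A1)** The parameterization is *ample*: $\operatorname{rank}\nabla_wf(w_*,x_*)=n$.

**(A2)** The solution mapping has a single-valued Lipschitzian localization $s$ at $w_*$ for $x_*$.

Dontchev and Rockafellar [6] introduced (A1) as a substitute for canonical parameters. They showed that the semi-derivatives of $s$ solve affine variational inequalities. When (1.1) comes from minimization under the strong second-order sufficient condition, the semi-derivatives solve quadratic programs [6; Theorems 7.1 and 8.3]. We ask about the opposite direction. *Can one tell, from $s$ alone, whether something is being minimized?*

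**Definition 1.1** (objective). *A function $\varphi:\mathbb R^d\times\mathbb R^n\to\mathbb R$ is an objective for $s$ if, for all $w$ near $w_*$, the function $\varphi(w,\cdot)$ is strongly convex and $s(w)$ is its minimizer over $C$.*

No relation between $\nabla_x\varphi$ and $f$ is required. If $\varphi$ had to have the canonical form $\varphi_0(x)-\langle w,x\rangle$, one would test $\nabla s$ for symmetry, as one tests the Slutsky matrix in demand theory [10]. That test pairs changes in $w$ with changes in $x$, and an ample parameter comes with no such pairing. Indeed, when $s$ is smooth, $|x-s(w)|^2$ is a smooth objective. Any evidence against minimization must therefore lie in the kinks of $s$.

In Section 2 we extract from the kinks at $w$ a group $\mathcal G(w)$ generated by linear reflections. Section 3 contains the main result: a $\mathcal C^2$ objective exists exactly when these groups preserve an inner product depending continuously on $w$. This is a converse to [6; Theorem 8.3]. If the semi-derivatives solve quadratic programs with continuously varying positive definite Hessians, then $s$ solves a nonlinear program with those Hessians. No differential compatibility among the Hessians is needed.

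Section 4 removes the continuity requirement under a generic coupling condition. The groups then need only be bounded. If in addition the active constraints are linearly independent, it suffices to check an inequality for each pair of degenerate constraints and an identity for each triple.

The last two sections show that the answer depends on the smoothness class. A $\mathcal C^{1,1}$ objective always exists (Section 5). For $\mathcal C^\infty$ complementarity problems with $x_*=f(w_*,x_*)=0$, we characterize the existence of a $\mathcal C^\infty$ objective, and we exhibit an obstruction that first appears in class $\mathcal C^3$ (Section 6).

Later work on the direct problem has weakened ampleness [7] and gone beyond polyhedral sets [11]. The closest inverse results known to us are those of Baes, Diehl and Necoara [3] and of Hempel, Goulart and Lygeros [8]. They represent continuous or piecewise affine mappings by parametric convex programs, with freedom to use nonsmooth objectives, new constraints or extra variables, and so meet no obstruction. Estimation of a model from observed equilibria is treated in [4]. Rescaling the components of $f$ to obtain a gradient is a familiar sufficient device, as in weighted potential games [14]. We know of no earlier necessary and sufficient condition for Definition 1.1 in class $\mathcal C^2$.

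For a subspace $L$, we write $\Pi_L$ for the orthogonal projection onto $L$, and $X_L=\Pi_LX|_L$ for the compression of a linear mapping $X$. For a cone $E$ we put $L_E=\operatorname{span}E$ and abbreviate $\Pi_{L_E}$ and $X_{L_E}$ to $\Pi_E$ and $X_E$. Determinants on the zero space equal $1$. Positive definite matrices are understood to be symmetric.

## 2. Reflections at kinks

For $w$ near $w_*$, both assumptions persist at $(w,s(w))$. Put

$$A(w)=\nabla_xf(w,s(w)),\qquad B(w)=\nabla_wf(w,s(w)),\qquad y(w)=-f(w,s(w)).$$

The critical cone is $K(w)=T_C(s(w))\cap y(w)^\perp$, and its span is denoted by $L(w)$. In this section $w$ is fixed and mostly omitted.

By [6; Section 6 and Theorem 7.1], $s$ is semi-differentiable at $w$, and $Ds(w)(w')$ is the unique solution $x'$ of

$$Bw'+Ax'+N_K(x')\ni0. \tag{2.1}$$

Since $B$ is surjective, $(A+N_K)^{-1}$ is single-valued on all of $\mathbb R^n$. By Robinson's theorem on normal maps [15], this is equivalent to the following property:

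$$\text{the numbers }\det A_E,\text{ for the faces }E\text{ of }K,\text{ have the same nonzero sign.} \tag{2.2}$$

Write $K=\{u\in L\mid\langle a_i,u\rangle\le0\text{ for all }i\}$, with one vector $a_i\in L$ for each facet $K_i$ of $K$. For a face $E$, the subspace $U_E=L\cap E^\perp$ is spanned by the $a_i$ that it contains. Jacobi's identity for complementary minors and (2.2) give

$$\det\,(A_L^{-1})_{U_E}=\det A_E/\det A_L>0. \tag{2.3}$$

In particular, the numbers $m_{ij}=\langle a_i,A_L^{-1}a_j\rangle$ satisfy $m_{ii}>0$.

**Definition 2.1** (kink group). *Put $v_i=A_L^{-1}a_i/m_{ii}$. The kink group $\mathcal G(w)$ is the group of linear transformations of $L$ generated by the reflections*

$$r_i(u)=u-2\langle a_i,u\rangle v_i .$$

*A positive definite $n\times n$ matrix $H$ is invariant at $w$ if $\mathcal G(w)$ preserves the form $\langle u,Hu\rangle$ on $L$.*

A reflection preserves an inner product exactly when its reversed line is orthogonal to its fixed hyperplane. Thus $H$ is invariant if and only if

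$$H_Lv_i\in\mathbb Ra_i\quad\text{for all }i. \tag{2.4}$$

The coefficient of $a_i$ is then $\langle v_i,Hv_i\rangle>0$, because $\langle a_i,v_i\rangle=1$.

**Proposition 2.2** (observability). *The cone $K(w)$ and the reflections $r_i$ are determined by $Ds(w)$.*

**Proof.** The mapping $M=-A_L^{-1}\Pi_LB$ sends $\mathbb R^d$ onto $L$, and (2.1) can be written as

$$x'\in K,\qquad Mw'-x'\in\operatorname{cone}\{v_i\mid\langle a_i,x'\rangle=0\}. \tag{2.5}$$

Hence $K$ is the range of $Ds(w)$. The preimage of $\operatorname{ri}K$ under $Ds(w)$ is $M^{-1}(\operatorname{ri}K)$, and there $Ds(w)=M$. The preimage of $\operatorname{ri}K_i$ is $M^{-1}(\operatorname{ri}K_i+\mathbb R_+v_i)$, and there $Ds(w)=\frac12(I+r_i)M$. These preimages have interior points, so $Ds(w)$ determines $M$ and $r_iM$, and therefore $r_i$. □

**Proposition 2.3** (quadratic programs). *A positive definite matrix $H$ is invariant at $w$ if and only if there is a matrix $\widehat B$ such that, for every $w'$, the vector $Ds(w)(w')$ solves*

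$$\text{minimize }\ \langle x',\widehat Bw'\rangle+\tfrac12\langle x',Hx'\rangle\ \text{ over }x'\in K. \tag{2.6}$$

**Proof.** Under (2.4), condition (2.5) is the optimality condition for (2.6) with $\widehat B=-HM$.

Conversely, suppose $\widehat B$ exists. Optimality on the open set $M^{-1}(\operatorname{ri}K)$ gives $\Pi_L(\widehat B+HM)=0$. Choose $w'$ with $Mw'=x'+v_i$, where $x'\in\operatorname{ri}K_i$. Optimality of $x'$ makes $\Pi_L(\widehat Bw'+Hx')=-H_Lv_i$ a multiple of $a_i$. □

## 3. Existence of a $\mathcal C^2$ objective

The condition just found for semi-derivatives can be integrated.

**Theorem 3.1** (criterion for a $\mathcal C^2$ objective). *Assume (A1) and (A2). Let $H(w)$ be a positive definite matrix depending continuously on $w$ near $w_*$. The following are equivalent:*

(a) *$s$ has a $\mathcal C^2$ objective $\varphi$ with $\nabla^2_{xx}\varphi(w,s(w))=H(w)$ for all $w$ near $w_*$;*

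(b) *for all $w$ near $w_*$, $Ds(w)$ is the solution mapping of a problem (2.6) with Hessian $H(w)$;*

(c) *for all $w$ near $w_*$, $H(w)$ is invariant at $w$.*

*Moreover, the objective in (a) can be chosen with $\operatorname{rank}\nabla^2_{xw}\varphi(w_*,x_*)=n$.*

We will build the second-order Taylor polynomials of $\varphi$ along $\operatorname{gph}s$, one face at a time. Three lemmas prepare for this.

**Lemma 3.2** (localization). *Let $\varphi$ be $\mathcal C^k$ near $(w_*,x_*)$, where $2\le k\le\infty$. Suppose that $\nabla^2_{xx}\varphi(w_*,x_*)$ is positive definite and that $-\nabla_x\varphi(w,s(w))\in N_C(s(w))$ for $w$ near $w_*$. Then $\varphi$ agrees near $(w_*,x_*)$ with a $\mathcal C^k$ objective.*

**Proof.** Let $q$ be the second-order Taylor polynomial of $\varphi$ at $(w_*,x_*)$. Let $\chi_\varepsilon$ be a fixed smooth cutoff function, equal to $1$ near that point and rescaled to radius $\varepsilon$. As $\varepsilon\searrow0$, the Hessian of $q+\chi_\varepsilon(\varphi-q)$ converges uniformly to that of $q$. □

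Recall that polynomials $p_a$ of degree at most $k$, indexed by the points $a$ of a compact set $X$, form a *Whitney field of order $k$* if

$$\partial^\gamma(p_a-p_b)(b)=o(|a-b|^{k-|\gamma|})\quad\text{for }|\gamma|\le k,$$

uniformly for $a,b\in X$. By Whitney's theorem [17], they are then the Taylor polynomials of a $\mathcal C^k$ function. The next lemma is a simple case of Łojasiewicz's gluing principle (see [12]).

**Lemma 3.3** (gluing). *Let $Z_1,\dots,Z_r$ be polytopes with a common point, let $h$ be a bi-Lipschitz mapping on their union, and put $X_j=h(Z_j)$. If a family of polynomials on $\bigcup_jX_j$ is a Whitney field of order $k$ on each $X_j$, then it is one on the union.*

**Proof.** Let $a\in X_i$ and $b\in X_j$. Hoffman's error bound for linear inequalities [9] yields $c\in X_i\cap X_j$ with $|a-c|+|c-b|=O(|a-b|)$. Write $p_a-p_b=(p_a-p_c)+(p_c-p_b)$ and expand the first difference about $c$. □

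We now describe the pieces of $s$. Translate so that $w_*=0$ and $x_*=0$, and put $K_*=K(0)$. The Reduction Lemma of [5] says that $\operatorname{gph}N_C-(0,y(0))$ coincides near the origin with $\operatorname{gph}N_{K_*}$. We may therefore replace $C$ by $K_*$ and $f$ by $f-f(0,0)$. This leaves $s$ unchanged near $0$, and so, by Proposition 2.2, it leaves the kink groups unchanged.

From now on $E,F,G$ denote faces of $K_*$, and $E\vee G$ is the smallest face containing $E$ and $G$. Put $N_E=N_{K_*}(0)\cap E^\perp$. By (A1), there is a linear mapping $\tau:\mathbb R^d\to\mathbb R^{d-n}$ for which

$$\Psi(w,x)=(x,-f(w,x),\tau w)$$

is a local $\mathcal C^1$ diffeomorphism at $0$. Locally it carries $\operatorname{gph}s$ onto the union of the $d$-dimensional cones $E\times N_E\times\mathbb R^{d-n}$.

Intersect these cones with one small closed cube centered at $0$, obtaining polytopes $Z_E$. Put $\Gamma_E=\Psi^{-1}(Z_E)$. The *critical region* $R_E$ is the projection of $\Gamma_E$ on the $w$-space. The union $W$ of these regions is a compact neighborhood of $0$. Since $s$ is Lipschitz, Lemma 3.3 applies to the $\Gamma_E$, to the $R_E$, and to intersections of the $R_E$.

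For $w\in W$, let $F(w)$ be the smallest face containing $s(w)$, and let $G(w)=K_*\cap y(w)^\perp$. Then

$$w\in R_E\iff F(w)\subset E\subset G(w). \tag{3.1}$$

In particular $R_E\cap R_G\subset R_{E\vee G}$. Also $K(w)=G(w)+\mathbb Rs(w)$. The faces of $K(w)$ are the cones $E+\mathbb Rs(w)$ with $E$ as in (3.1), and their spans are the $L_E$.

By (2.2) and the implicit function theorem, the equation $\Pi_Ef(w,x)=0$ has a $\mathcal C^1$ solution $x=s_E(w)\in L_E$ near $0$. Take the cube small enough that $s_E$ is defined near $W$ and equals $s$ on $R_E$. Put

$$y_E(w)=-f(w,s_E(w))\in L_E^\perp,\qquad J_E=\nabla s_E.$$

The mapping $(s_E,y_E,\tau)$ is an immersion into the $d$-dimensional space $L_E\times L_E^\perp\times\mathbb R^{d-n}$. Hence $(J_E,\nabla y_E)$ maps onto $L_E\times L_E^\perp$. Differentiating the equation for $s_E$ gives

$$\Pi_E(B+AJ_E)=0\quad\text{on }R_E. \tag{3.2}$$

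If $E$ is a facet of $G$, then on $R_E\cap R_G$

$$\operatorname{range}(J_E-J_G)=\{u\in L_G\mid\Pi_EAu=0\}. \tag{3.3}$$

Indeed, the right side is a line, it contains the left side by (3.2), and $J_E\ne J_G$ because their ranges differ.

Finally, for arbitrary $E$ and $G$, the equality $s_E=s_G$ on $R_E\cap R_G$ implies

$$(J_E(a)-J_G(a))(b-a)=o(|b-a|)\quad\text{uniformly for }a,b\in R_E\cap R_G. \tag{3.4}$$

**Lemma 3.4** (orthogonality of jumps). *Let $E\subset G$ and $w\in R_E\cap R_G$. If $H$ is invariant at $w$, then $\Pi_EH(J_E(w)-J_G(w))=0$.*

**Proof.** First let $G=G(w)$, and let $u$ be in the range of $J_E-J_G$. Then $u\in L=L(w)$, and $A_Lu\in U_E$ by (3.2). So $u$ is a combination of those $v_i$ for which $a_i\in U_E$. By (2.4), $H_Lu\in U_E$, that is, $\Pi_EHu=0$. For general $G$, apply this to the pairs $E\subset G(w)$ and $G\subset G(w)$, and subtract. □

**Proof of Theorem 3.1.** Proposition 2.3 shows that (b) and (c) are equivalent.

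Assume (a). Apply [6; Theorem 7.1] to $\nabla_x\varphi$ with a canonical parameter appended. It shows that $Ds(w)(w')$ minimizes the function in (2.6), with $\widehat B=\nabla^2_{xw}\varphi(w,s(w))$, over the critical cone of $\varphi$. That cone contains the range $K(w)$ of $Ds(w)$. This gives (b).

Now assume that (c) holds on $W$, in the reduced setting above.

*Step 1: the gradient in $x$.* We construct $\mathcal C^1$ mappings $\lambda_E$, defined near $W$ and with values in $L_E^\perp$, such that for all $E$ and $G$

$$\lambda_E=\lambda_G,\qquad\nabla\lambda_E-HJ_E=\nabla\lambda_G-HJ_G\qquad\text{on }R_E\cap R_G. \tag{3.5}$$

Treat the faces in order of nonincreasing dimension, beginning with $\lambda_{K_*}=-y_{K_*}$. On reaching $E$, prescribe on $R_E\cap R_G$, for each $G\supsetneq E$, the value $\lambda_G$ and the derivative

$$\nabla\lambda_G+H(J_E-J_G).$$

These prescriptions agree on overlaps, by (3.5) for the faces already treated. They take values in $L_E^\perp$, by Lemma 3.4. On each $R_E\cap R_G$ they form a Whitney field of order $1$, by (3.4). Lemma 3.3 and Whitney's theorem therefore provide $\lambda_E$.

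If $G$ is any earlier face, then $E\vee G\supsetneq E$ and $R_E\cap R_G\subset R_{E\vee G}$. Comparing both $E$ and $G$ with $E\vee G$ gives (3.5), which completes the induction. Note that $\lambda_E(0)=0$.

*Step 2: signs.* We claim that

$$-\lambda_E(w)\in N_E\quad\text{for }w\in R_E\text{ near }0. \tag{3.6}$$

Within $L_E^\perp$, the cone $N_E$ is defined by inequalities $\langle e,\cdot\rangle\le0$. There is one for each face $G$ having $E$ as a facet, with $e$ any point of $G\setminus E$. Fix such $G$ and $e$, and put

$$\mu=\langle e,\lambda_E\rangle,\qquad\rho=-\langle e,y_E\rangle .$$

Both functions vanish on $R_E\cap R_G$, and $\rho\ge0$ on $R_E$. Since $e\in L_G$, (3.5) and (3.2) give, at $w=0$,

$$\nabla\mu=e^\top H(J_E-J_G),\qquad\nabla\rho=e^\top A(J_E-J_G).$$

The line in (3.3) is spanned by a vector $v\in e+L_E$, because $A_E$ is nonsingular. We have $\Pi_EAv=0$, and $\Pi_EHv=0$ by Lemma 3.4. Thus

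$$\langle e,Hv\rangle=\langle v,Hv\rangle>0,\qquad\langle e,Av\rangle=\langle v,Av\rangle .$$

In a basis of $L_E$ followed by $v$, the form $\langle\cdot,A\,\cdot\rangle$ on $L_G$ has a block triangular matrix. Hence (2.2) forces $\langle v,Av\rangle>0$. It follows that $\nabla\mu(0)=c\nabla\rho(0)$ for some $c>0$.

The polytope $Z_E\cap Z_G$ is cut out of $Z_E$ by the equation $\langle e,y\rangle=0$. By Hoffman's bound, each $w\in R_E$ therefore lies within distance $O(\rho(w))$ of some $\bar w\in R_E\cap R_G$. The $\mathcal C^1$ function $\mu-c\rho$ vanishes at $\bar w$ and has zero gradient at $0$. Consequently

$$\mu(w)=(c+o(1))\rho(w)\ge0\quad\text{as }w\to0\text{ in }R_E,$$

which proves (3.6).

*Step 3: the optimal value.* Put $P_E=J_E^\top HJ_E$. When $E\subset G$, Lemma 3.4 gives

$$P_G-P_E=(J_G-J_E)^\top H(J_G-J_E)\quad\text{on }R_E\cap R_G.$$

By (3.4), $(P_G(a)-P_E(a))(b-a)=o(|b-a|)$ uniformly on that set. Passing through $E\vee G$ extends this estimate to all pairs $E,G$. So the data with value $0$, gradient $0$ and Hessian $P_G-P_E$ form a Whitney field of order $2$ on $R_E\cap R_G$.

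We can now find $\mathcal C^2$ functions $V_E$ such that

$$V_E=V_G,\quad\nabla V_E=\nabla V_G,\quad\nabla^2V_E+P_E=\nabla^2V_G+P_G\quad\text{on }R_E\cap R_G. \tag{3.7}$$

Take the first function to be $0$. On reaching $E$, prescribe on $R_E\cap R_G$, for each earlier $G$, the Taylor field of $V_G$ plus the field just described. The prescriptions agree on overlaps by (3.7) for earlier faces, so Lemma 3.3 and Whitney's theorem apply again.

*Step 4: assembly.* Put $\widehat B=\nabla\lambda_E-HJ_E$ on $R_E$. At the point $(w,s(w))\in\Gamma_E$, prescribe the value $V_E(w)$ and the following gradient and Hessian:

$$g=\begin{bmatrix}\nabla V_E\\ \lambda_E\end{bmatrix},\qquad
Q=\begin{bmatrix}\nabla^2V_E+P_E&\widehat B^\top\\ \widehat B&H\end{bmatrix}.$$

By (3.5) and (3.7), these data do not depend on the choice of $E$. Since $\lambda_E$ takes values in $L_E^\perp$, we have $J_E^\top\lambda_E=0$ and $J_E^\top\nabla\lambda_E=0$. Hence $\widehat B^\top J_E=-P_E$, and on $R_E$

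$$\nabla V_E=\begin{bmatrix}I\\ J_E\end{bmatrix}^\top g,\qquad\nabla g=Q\begin{bmatrix}I\\ J_E\end{bmatrix}.$$

Thus, along any $\mathcal C^1$ arc $\gamma$ in $\Gamma_E$, the prescribed value has derivative $\langle g,\dot\gamma\rangle$, and $g$ has derivative $Q\dot\gamma$.

Any two points $a,b\in\Gamma_E$ are joined by such an arc of length $O(|a-b|)$, namely the image of a segment under $\Psi^{-1}$. Integrating twice along it, and using the uniform continuity of $Q$, shows that the data form a Whitney field of order $2$ on $\Gamma_E$. By Lemma 3.3 and Whitney's theorem, they come from a single $\mathcal C^2$ function $\varphi$.

By (3.6), $s(w)$ is a stationary point of $\varphi(w,\cdot)$ over $K_*$ for $w$ near $0$. To return to the original set $C$, add $\langle f(w_*,x_*),x\rangle$, with the original $f$, and use the Reduction Lemma. Lemma 3.2 now yields (a).

Finally, $\nabla^2_{xw}\varphi(0,0)=-\nabla y_{K_*}(0)-H(0)J_{K_*}(0)$ has range $L(0)^\perp+H(0)L(0)=\mathbb R^n$. □

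## 4. Pointwise criteria

Theorem 3.1 leaves two matters to settle: whether an invariant matrix exists at each $w$, and whether it can be chosen continuously. For the first, we adapt the classical link between invariant forms and symmetrizable Cartan matrices (see Vinberg [16]). In our setting positive definiteness comes for free.

**Proposition 4.1** (bounded kink groups). *For fixed $w$ near $w_*$, the following are equivalent:*

(a) *some matrix is invariant at $w$;*

(b) *$\mathcal G(w)$ is bounded;*

(c) *there are numbers $\delta_i>0$ and a linear mapping $\Delta$ on $U=\operatorname{span}\{a_i\}$ such that $\Delta a_i=\delta_ia_i$ and $m_{ij}\delta_j=m_{ji}\delta_i$ for all $i,j$.*

**Proof.** Clearly (a) implies (b). For the converse, average an inner product over the compact closure of $\mathcal G(w)$.

Under (a), condition (2.4) gives $H_L^{-1}a_j=\delta_jA_L^{-1}a_j$ with $\delta_j>0$. Then $m_{ij}\delta_j=\langle a_i,H_L^{-1}a_j\rangle$ is symmetric in $i,j$, and (c) holds with $\Delta=A_LH_L^{-1}|_U$.

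Under (c), the form $b(a,a')=\langle a,A_L^{-1}\Delta a'\rangle$ on $U$ is symmetric. A maximal chain of faces of $K(w)$ gives a complete flag of subspaces $U_E$ in $U$. Each is spanned by some of the $a_i$, so $\Delta$ preserves it and has positive determinant on it. By (2.3), the restriction of $b$ to each member of the flag has positive determinant. Sylvester's criterion shows that $b$ is positive definite.

It follows that $L=(L\cap U^\perp)\oplus A_L^{-1}\Delta U$. Choose $H$ so that these two summands are $H$-orthogonal and $A_L^{-1}\Delta$ is an isometry from $(U,b)$ onto the second one. Then $\langle A_L^{-1}\Delta a_i,Hu\rangle=\langle a_i,u\rangle$ for $u$ in either summand, which gives (2.4). □

Continuity is automatic when adjacent constraints interact.

**Definition 4.2** (full coupling). *Problem (1.1) is fully coupled at $(w_*,x_*)$ if*

$$\langle a,A(w_*)_G^{-1}a'\rangle\ne0$$

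*whenever $G$ is a face of $K_*$ and $a,a'\in L_G$ are normals to two adjacent facets of $G$. Here adjacent means that their intersection has codimension $2$ in $G$.*

For a given cone $K_*$, this excludes only a proper algebraic set of matrices $A(w_*)$.

**Theorem 4.3** (pointwise criterion). *Under (A1), (A2) and full coupling, $s$ has a $\mathcal C^2$ objective if and only if $\mathcal G(w)$ is bounded for every $w$ near $w_*$.*

**Proof.** Necessity follows from Theorem 3.1. For sufficiency, shrink $W$ so that the groups are bounded and the coupling inequalities hold with $A(w)$ for all $w\in W$.

Let $F\subset G$ and $w\in R_F\cap R_G$. For each facet $E$ of $G$ that contains $F$, let $a_E\in L_G$ be a normal, and put $u_E(w)=A(w)_G^{-1}a_E$. Define

$$\Lambda_{FG}(w)=\{H\text{ symmetric}\mid\Pi_EHu_E(w)=0\text{ for all these }E\},\qquad\Lambda(w)=\Lambda_{F(w)G(w)}(w).$$

By (2.4), the invariant matrices at $w$ are the positive definite members of $\Lambda(w)$. They exist by Proposition 4.1, so they span $\Lambda(w)$. By (3.1), (3.3) and Lemma 3.4, they belong to $\Lambda_{FG}(w)$. Thus

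$$\Lambda(w)\subset\Lambda_{FG}(w)\quad\text{for }w\in R_F\cap R_G. \tag{4.1}$$

We claim that $\dim\Lambda_{FG}(w)$ is constant on $R_F\cap R_G$. This is clear if $F=G$. Otherwise fix a matrix $H^0$ invariant at $w$. Each $H^0_Gu_E$ is a nonzero multiple of $a_E$. So a symmetric matrix $H$ lies in $\Lambda_{FG}(w)$ exactly when $H_Gu_E=c_EH^0_Gu_E$ for some scalars $c_E$. Symmetry then gives

$$(c_E-c_{E'})\langle u_{E'},H^0u_E\rangle=0.$$

For adjacent $E$ and $E'$, the second factor is nonzero by full coupling. The facets of $G$ containing $F$ are connected through adjacency, so all the $c_E$ coincide. Therefore

$$\Lambda_{FG}(w)=\mathbb RH^0\oplus\{H\text{ symmetric}\mid H_Gu_E(w)=0\text{ for all these }E\}.$$

The vectors $u_E(w)$ span a subspace of dimension $\dim G-\dim F$, and the claim follows.

The subspace $\Lambda_{FG}(w)$ is thus the kernel of a continuous family of linear mappings of constant rank, so it varies continuously on $R_F\cap R_G$. Suppose $w_\nu\to w$ in $W$. Along any subsequence on which $(F(w_\nu),G(w_\nu))$ has a constant value $(F,G)$, we obtain from (4.1)

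$$\Lambda(w_\nu)\to\Lambda_{FG}(w)\supset\Lambda(w).$$

There are finitely many such pairs, so $\Lambda$ is inner semicontinuous.

By Michael's theorem [13], an inner semicontinuous mapping on $W$ with nonempty closed convex values has a continuous selection through any point of its graph. Choose a selection that is positive definite at $w_*$. It remains so nearby, and Theorem 3.1 applies. □

The test takes quite different forms for simplicial and for indecomposable cones.

**Corollary 4.4** (three constraints suffice). *Assume full coupling, and suppose that the facet normals of $K_*$ are linearly independent. Then $s$ has a $\mathcal C^2$ objective if and only if, for all $w$ near $w_*$ and all facets $i,j,k$ of $K(w)$,*

$$m_{ij}m_{ji}>0,\qquad m_{ij}m_{jk}m_{ki}=m_{ji}m_{kj}m_{ik}. \tag{4.2}$$

**Proof.** The facet normals of every $K(w)$ are also independent, and any two facets are adjacent. So all $m_{ij}$ are nonzero, and any numbers $\delta_i$ define a mapping $\Delta$. Proposition 4.1(c) then implies (4.2). Conversely, (4.2) implies Proposition 4.1(c) with $\delta_j=m_{j1}/m_{1j}$. Apply Theorem 4.3. □

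The identity in (4.2) has the form of Kolmogorov's cycle condition for reversible Markov chains.

**Corollary 4.5** (rigidity). *Suppose that $K_*$ is pointed and is not a direct sum of two nonzero cones. If $s$ has a $\mathcal C^2$ objective, then the compression of $\nabla_xf(w_*,x_*)$ to $\operatorname{span}K_*$ is symmetric.*

**Proof.** Apply Proposition 4.1(c) at $w_*$, where $U=L$. Each $a_i$ lies in an eigenspace of $\Delta$. If $\Delta$ had more than one eigenvalue, the cone generated by the $a_i$ would be a nontrivial direct sum, and so would its polar $K_*$ in $L$. Hence $\Delta$ is scalar and $A_L^{-1}$ is symmetric. □

**Example 4.6** (need for coupling). *Without full coupling, boundedness of all the kink groups does not imply the existence of a $\mathcal C^2$ objective.*

**Detail.** Take $C=\mathbb R^2_+$, $w=(q,t)\in\mathbb R^2\times\mathbb R$, $(w_*,x_*)=0$, and

$$f(w,x)=\begin{bmatrix}1&t\\ t^3&1\end{bmatrix}x+q.$$

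Both (A1) and (A2) hold. For $q\ne0$, the critical cone has at most one facet, so the kink group is finite. At $(0,t)$, the invariant matrices are the positive definite matrices of the form $DA$ with $D$ diagonal. These exist for every small $t$. For $t\ne0$, however, symmetry forces $H_{11}=t^2H_{22}$, so they have no positive definite limit as $t\to0$. □

## 5. Objectives with Lipschitz gradient

All these obstructions disappear when second derivatives need only be bounded.

**Proposition 5.1** (no obstruction in class $\mathcal C^{1,1}$). *Every Lipschitz mapping $s$ from a neighborhood of $w_*$ into $C$ has a $\mathcal C^{1,1}$ objective.*

**Proof.** We use the theorem of Azagra and Mudarra [2]. It states that values $\psi(a)$ and gradients $g(a)$, given on any set, extend to a convex $\mathcal C^{1,1}$ function provided that, for some $\kappa>0$ and all $a,b$ in the set,

$$\psi(b)-\psi(a)-\langle g(a),b-a\rangle\ge|g(b)-g(a)|^2/(2\kappa).$$

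Let $\ell$ be a Lipschitz constant for $s$, and put $c=\ell^2+1$. On $\operatorname{gph}s$, take the values and gradients of $\psi(w,x)=\frac12(c|w|^2-|x|^2)$. For points over $w$ and $w'$, the left side above is at least $\frac12|w-w'|^2$, while $|g(b)-g(a)|^2\le(c^2+\ell^2)|w-w'|^2$. So a convex extension $\tilde\psi$ exists. The function $\varphi=\tilde\psi-\psi$ is strongly convex in $x$, and its gradient vanishes on $\operatorname{gph}s$. □

## 6. Application to complementarity problems

We now take $C=\mathbb R^n_+$ and write $\partial_i$ for differentiation in $x_i$ at fixed $w$. The spaces $L(w)$ are coordinate subspaces and the $a_i$ are negative coordinate vectors. Invariance of $H$ therefore holds whenever $H_LA_L^{-1}$ is diagonal. This already gives objectives for many problems in which $f$ is not a gradient.

**Corollary 6.1** (interaction along a forest). *Suppose that $A(w_*)$ has positive principal minors. Suppose also that there is a forest on $\{1,\dots,n\}$ such that $f_i$ depends on $x_j$, for $j\ne i$, only when $ij$ is an edge, and that $A_{ij}(w_*)A_{ji}(w_*)>0$ on every edge. Then $s$ has a $\mathcal C^2$ objective.*

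**Proof.** Set $\delta_i=1$ at one vertex of each tree, and propagate along the edges by $\delta_j=\delta_iA_{ij}(w)/A_{ji}(w)$. Then $H(w)=\operatorname{diag}(\delta_i(w))A(w)$ is continuous and symmetric, with positive principal minors. Apply Theorem 3.1. □

For the rest of the section, let $f$ be $\mathcal C^\infty$, let $w_*=0$, and let the solution be *fully degenerate*: $x_*=0$ and $f(0,0)=0$. The faces of $K_*=\mathbb R^n_+$ are indexed by the sets $\alpha\subset\{1,\dots,n\}$ of coordinates allowed to be positive. By (2.2), $A(0)$ has positive principal minors.

We use the local coordinates $(x,z,t)=(x,f(w,x),\tau w)$. In them, $\Gamma_\alpha$ is given by

$$x\ge0,\quad z\ge0,\quad x_i=0\ \ (i\notin\alpha),\quad z_i=0\ \ (i\in\alpha).$$

The next theorem shows that the existence of a $\mathcal C^\infty$ objective depends only on the partition into critical regions. It is a second-order relative of the lifting of cell complexes to convex polyhedra [1].

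**Theorem 6.2** (criterion for a $\mathcal C^\infty$ objective). *In this setting, a function $V$ is, near $0$, the optimal value $\varphi(w,s(w))$ of a $\mathcal C^\infty$ objective if and only if the following hold near $0$:*

(i) *$V$ is $\mathcal C^1$ and agrees on each $R_\alpha$ with a $\mathcal C^\infty$ function $V_\alpha$;*

(ii) *for each $i$, the matrix $\nabla^2V_\emptyset(0)-\nabla^2V_{\{i\}}(0)$ is positive semidefinite and nonzero.*

**Proof.** Consider any smooth $\varphi$ with $\partial_i\varphi=0$ on $\Gamma_\alpha$ whenever $i\in\alpha$. Every smooth objective has this property. Put $V(w)=\varphi(w,s(w))$. Each $R_\alpha$ is the closure of its interior, so differentiation gives, on $R_\alpha$,

$$\nabla V_\alpha=\nabla_w\varphi,\qquad\nabla^2V_\alpha=\nabla^2_{ww}\varphi-J_\alpha^\top\nabla^2_{xx}\varphi\,J_\alpha .$$

Thus (i) holds. Since $J_\emptyset=0$ and the range of $J_{\{i\}}$ is the $i$th coordinate axis,

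$$\nabla^2V_\emptyset(0)-\nabla^2V_{\{i\}}(0)=\partial_i^2\varphi(0)\,J_{\{i\}}(0)^\top J_{\{i\}}(0). \tag{6.1}$$

This proves necessity.

For sufficiency we need an extension fact: a function $h$ on a union of pieces $\Gamma_\alpha$, smooth on each of them, extends smoothly near $0$. To see this, let $\pi_\alpha$ be the coordinate projection onto the span of $\Gamma_\alpha$. It maps each $\Gamma_\beta$ into $\Gamma_\alpha\cap\Gamma_\beta$. Subtracting $h_\alpha\circ\pi_\alpha$, where $h_\alpha$ is smooth and equals $h$ on $\Gamma_\alpha$, makes $h$ vanish on $\Gamma_\alpha$ and keeps it zero on any piece where it already vanished. Repeat this for each piece.

Given $V$, extend $(w,s(w))\mapsto V(w)$ to a smooth function $\varphi_0$, and put $g=\nabla_x\varphi_0$. On $\Gamma_\alpha$, the system

$$g+A^\top\xi+\eta=0,\qquad\xi_i=0\ \ (i\notin\alpha),\qquad\eta_i=0\ \ (i\in\alpha) \tag{6.2}$$

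has a unique solution $(\xi,\eta)$, and this solution is smooth.

Let $\beta=\alpha\cup\{i\}$ with $i\notin\alpha$. We have $\nabla V=\nabla_w\varphi_0+J_\alpha^\top g$ on $R_\alpha$, and likewise on $R_\beta$. So (i) gives $(J_\beta-J_\alpha)^\top g=0$ on $\Gamma_\alpha\cap\Gamma_\beta$. By (3.3), this means $\langle A_\beta^{-1}e_i,g\rangle=0$, where $e_i$ is the $i$th coordinate vector. Equivalently, the solution of (6.2) for $\beta$ has $\xi_i=0$. It therefore coincides there with the solution for $\alpha$.

The index sets of the pieces containing a given point are connected by such one-element changes. Hence $\xi$ and $\eta$ are well defined on $\Gamma=\bigcup_\alpha\Gamma_\alpha$. Moreover $\xi_i=0$ where $x_i=0$, and $\eta_i=0$ where $z_i=0$.

By Hadamard's lemma, $\xi_i/x_i$ is smooth on each piece with $i\in\alpha$. These quotients agree on overlaps, because points with $x_i>0$ are dense in the overlaps. The same applies to $\eta_i/z_i$ on the pieces with $i\notin\alpha$. The extension fact gives smooth functions $c_i,u_i$ with $\xi_i=c_ix_i$ and $\eta_i=u_iz_i$ on $\Gamma$.

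Put $\varphi=\varphi_0+\sum_ic_ix_iz_i$ and $\delta_i=c_i-u_i$. By (6.2), on $\Gamma$ we have

$$\varphi=V,\qquad\partial_i\varphi=\delta_iz_i .$$

The set $\Gamma$ contains a segment from $0$ along every coordinate axis. The second identity may therefore be differentiated at $0$, giving $\nabla^2_{xx}\varphi(0)=\operatorname{diag}(\delta_i(0))A(0)$. By (6.1) and (ii), each $\delta_i(0)$ is positive. This symmetric matrix thus has positive principal minors and is positive definite. Positivity of the $\delta_i$ also makes $s(w)$ stationary for $w$ near $0$. Lemma 3.2 finishes the proof. □

One might expect that, for smooth and fully coupled problems, (4.2) would yield a smooth objective. It does not.

**Theorem 6.3** (a third-order obstruction). *Let $n=d=4$, $C=\mathbb R^4_+$ and $(w_*,x_*)=0$. With $\sigma=x_1+x_2+x_3+x_4$ and $\theta=x_1+w_1-x_2-w_2$, put*

$$f_i=\sigma+x_i+w_i+\theta^2\quad(i=1,2),\qquad f_i=\sigma+x_i+w_i\quad(i=3,4).$$

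*Then (A1), (A2) and full coupling hold, and $s$ has a $\mathcal C^2$ objective but no $\mathcal C^3$ objective.*

**Proof.** Here $B(0)=I$, and $A(0)=I+\mathbf 1\mathbf 1^\top$ is positive definite. This gives (A1) and (A2). A principal submatrix of $A(0)$ of order $k$ has inverse $I-\mathbf 1\mathbf 1^\top/(k+1)$, so full coupling holds.

In the coordinates $(x,z)$ we have $\theta=z_1-z_2$. The only asymmetry in $\nabla_xf$ is

$$\partial_2f_1-\partial_1f_2=4(z_2-z_1). \tag{6.3}$$

The space $L(w)$ is spanned by the $e_i$ with $z_i=0$. If it contains both $e_1$ and $e_2$, then (6.3) vanishes. So $A_L$ is always symmetric, and Theorem 3.1 applies with $H=\frac12(A+A^\top)$.

Suppose now that $\varphi$ is a $\mathcal C^3$ objective, and put $g_i=\partial_i\varphi$. This $\mathcal C^2$ function vanishes on every $\Gamma_\alpha$ with $i\in\alpha$. Each monomial in its second-order Taylor polynomial must therefore be divisible by $z_i$ or by some $x_jz_j$. That polynomial has the form

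$$\delta_iz_i+z_i\sum_j(p_{ij}x_j+q_{ij}z_j)+\sum_jc_{ij}x_jz_j .$$

For $i\ne k$, the identity $\partial_kg_i=\partial_ig_k$ at the origin gives $\delta_i=\delta_k$. The common value is positive by strong convexity, and we scale it to $1$.

Next compare linear terms in the same identity. At the origin, $\partial_kz_k=2$ and $\partial_kz_j=1$ for $j\ne k$. For distinct $i,j,k$, the coefficients of $x_j$, $x_k$, $z_j$ and $z_k$ give, respectively,

$$\begin{aligned}
p_{ij}+c_{ij}&=p_{kj}+c_{kj},\\
p_{ik}+2c_{ik}&=p_{kk}+c_{kk},\\
q_{ij}&=q_{kj},\\
\varepsilon_{ik}+q_{ik}+c_{ik}&=q_{kk}+p_{ki}+q_{ki}+\textstyle\sum_lq_{kl}.
\end{aligned}$$

Here $\varepsilon_{ik}$ is the coefficient of $z_k$ in $\partial_kf_i-\partial_if_k$. By (6.3), $\varepsilon_{12}=\varepsilon_{21}=4$, and all the other $\varepsilon_{ik}$ vanish.

The first three relations show that the off-diagonal entries of $p$, $q$ and $c$ depend only on their second index. The fourth then expresses $\varepsilon_{ik}$, for $i\ne k$, as a function of $i$ plus a function of $k$. Hence

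$$\varepsilon_{12}+\varepsilon_{34}=\varepsilon_{14}+\varepsilon_{32}.$$

The left side is $4$ and the right side is $0$, a contradiction. □
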